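# Everywhere Consistent Bayesian Measures for Borel I.I.D. Models without Density Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given i.i.d. data from an unknown member of a class of distributions, we ask for a prior whose posterior converges to the truth at every member, where no density function need exist. For any Borel class on a standard Borel space and any Borel parameter in a separable metric space, we show that such a prior, with a suitable version of its posterior, exists if and only if the parameter has a consistent estimator. The prior can be taken to dominate any given prior and to be arbitrarily close to it in total variation. The proof is not constructive. As an application, for standard Borel random variables that are Markov relative to a forest, a single prior recovers the mutual information values and a correct forest with probability one. The Chow-Liu algorithm cannot do so: whatever pairwise statistics serve as weights, at every sample size it errs with probability at least 1/24 on one of six fixed Markov chains.

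## 1 Introduction

When we learn dependencies from data, we rarely know what kind of random variables we face. They may be discrete, continuous, mixed or singular, and no single measure dominates all these possibilities. (Suzuki 2012) proposed to handle arbitrary variables with Bayesian measures, estimating mutual information by a ratio of such measures and passing the estimates to the algorithm of (Chow and Liu 1968). The consistency proved there needs a density with respect to a known product measure.

Later results on recovering the graph also keep a density. (Liu et al 2011) assume smoothness, (Györfi et al 2021) finite mutual information, and (Chatterjee and Vidyasagar 2022) maximal correlations below one. We first show that some restriction is unavoidable for the Chow-Liu algorithm, however its weights are computed (Section 2).

The question remains whether a Bayesian measure can succeed, and it is not special to forests. (Doob 1949) gives consistency outside a set of prior probability zero, but that set can be very large (Freedman 1965; Diaconis and Freedman 1986). Results at individual distributions put conditions on the prior, such as tail-freeness (Freedman 1963), Kullback-Leibler support (Schwartz 1965) or remote contiguity (Kleijn 2021). They do not say that a suitable prior exists on a given class. (D. Ryabko 2017) proved an existence theorem for arbitrary classes, but for prediction under logarithmic loss on a finite alphabet.

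Our main purpose is to settle the existence question for i.i.d. data with no dominating measure:

> On a Borel class of distributions, a Borel parameter with values in a separable metric space has a consistent estimator if and only if some prior has a version of the posterior that is strongly consistent at every distribution in the class. Such priors are dense in total variation.

We build the prior by adding mass wherever the current posterior fails (Section 3). Without densities there are two obstacles. First, adding a failing distribution to the prior may help no other distribution, because they can all be mutually singular. We overcome this with continuous mixtures supplied by Choquet's theorem. Second, the added mass may mislead the posterior at all later sample sizes. We therefore give each added piece a test by which later data can reject it.

Section 4 derives the equivalence, Section 5 applies the construction to mutual information and forests, and Section 6 states the limits of the results.

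## 2 The Chow-Liu Algorithm

### 2.1 Forests of Arbitrary Random Variables

Let $V=\{1,\cdots,N\}$, let $X^{(1)},\cdots,X^{(N)}$ take values in standard Borel spaces, and write $X^{(A)}=(X^{(i)})_{i\in A}$. For each variable, fix nested finite partitions that generate its σ-field. Let $[X]_k$ be the cell of $X$ at level $k$, taken coordinatewise for vectors. Mutual information is given by

$$I(X,Y)=\sup_k I([X]_k,[Y]_k)\in[0,\infty] \tag{1}$$

(Gray 2011). We put $I(i,j):=I(X^{(i)},X^{(j)})$.

A distribution $P$ is *Markov* relative to a forest $(V,E)$ if $X^{(A)}$ and $X^{(B)}$ are independent given $X^{(S)}$ whenever $S$ separates $A$ from $B$. We call $E$ *correct* for $P$ if, in addition, $I(i,j)>0$ for every $\{i,j\}\in E$. Deleting the edges with $I(i,j)=0$ from a Markov forest leaves a correct one. There may be several correct forests, for example when two variables coincide.

By a *Chow-Liu algorithm* we mean any procedure of the following form. From $n$ examples it computes weights $J(i,j)\in[-\infty,\infty]$, where $J(i,j)$ is a measurable function of columns $i$ and $j$. The function may depend on $i,j,n$. The procedure examines the pairs in decreasing order of weight, breaking ties by a fixed order, and accepts each pair that closes no loop. It may discard pairs of nonpositive weight. The algorithm of (Suzuki 2012) has this form.

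### 2.2 No Choice of Weights Suffices

Let $\langle\cdots\rangle$ denote interleaving of binary digits. It turns independent uniform variables on $[0,1]$ into one uniform variable, from which they can be recovered almost surely. Take independent uniform variables $e$ and $u_\sigma,a_\sigma,b_\sigma,c_\sigma,d_\sigma$ for $\sigma\in\{+,-\}$. With $U=\langle u_+,a_+,b_+,u_-,a_-,b_-\rangle$, put

$$Y_0=\langle U,e\rangle,\qquad Y_1=\langle U,\langle c_+,c_-\rangle\rangle,$$
$$Y_2^\sigma=\langle u_\sigma,a_\sigma,b_\sigma,d_\sigma,e\rangle,\qquad Y_3^\sigma=\langle u_\sigma,\langle b_\sigma,c_\sigma\rangle\rangle,\qquad Y_4^\sigma=\langle u_\sigma,d_\sigma\rangle .$$

Place $Y_l$ at vertex $1+(l \bmod 3)$. The triples $(Y_l,Y_{l+1},Y_{l+2})$, for $l=0,1,2$ and $\sigma=\pm$, define six distributions on three vertices.

Every letter common to $Y_{l+1}$ and $Y_{l+2}$ occurs in $Y_l$, so these two are independent given $Y_l$. Each of the other two pairs shares a letter that the third variable lacks:

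| $l$ | $Y_l,Y_{l+1}$ | $Y_l,Y_{l+2}$ |
|---|---|---|
| 0 | $u_{-\sigma}$ | $e$ |
| 1 | $a_\sigma$ | $c_\sigma$ |
| 2 | $b_\sigma$ | $d_\sigma$ |

Hence the only correct forest is the path with center $Y_l$. To output it, the algorithm must rank $\{Y_{l+1},Y_{l+2}\}$ below $\{Y_l,Y_{l+1}\}$.

Draw $n$ independent copies of all the letters and run the algorithm on the six data sets. Let $J,J_+,J_-$ be the weights of $(Y_0,Y_1)$, $(Y_3^+,Y_4^+)$, $(Y_3^-,Y_4^-)$. These pairs occupy the same vertices and have the same distribution. So $J,J_+,J_-$ are identically distributed, and $J_+,J_-$ are independent.

If all six runs succeed, then $J>\max(J_+,J_-)$. The inequality is strict because the tie-breaking order treats the three pairs alike. For a median $\theta$ of $J$, this event implies that $J>\theta$ or that both $J_+,J_-<\theta$. Its probability is at most $1/2+1/4$. Thus, we have

**Theorem 1.** *There are six Markov chains of three uniform variables, each with a unique correct forest, such that for every $n$, every Chow-Liu algorithm errs with probability at least $1/24$ on one of them.*

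## 3 Universal Bayesian Measure

### 3.1 Posteriors without Density Functions

A standard Borel space is isomorphic to a Borel subset of $[0,1]$, so we may take the range to be $\mathcal X=[0,1]$. The set $\mathcal P$ of distributions on $\mathcal X$ is compact and metrizable in the weak topology. A *model* is a nonempty Borel set $\Theta\subseteq\mathcal P$.

For finite measures, $|\mu|$ is the total mass, $\mu\wedge\mu'$ is the largest measure below both, and $\mu\varphi=\int\varphi\,d\mu$. A finite measure $w$ on $\Theta$ has the *Bayesian measures*

$$\nu_w^n:=\int Q^n\,w(dQ).$$

A *version of the posterior* of a prior $\Pi$ is a sequence of Borel kernels with $\Pi(dQ)Q^n(dx^n)=\Pi(dQ|x^n)\nu^n_\Pi(dx^n)$. It is *consistent at $P$* for a parameter $\psi$ in a metric space if, for all $\eta>0$,

$$\Pi\big(d(\psi(Q),\psi(P))>\eta\mid X^n\big)\to0$$

with probability one when $X_1,X_2,\cdots$ are i.i.d. from $P$. We always require one version to serve every $P\in\Theta$.

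Versions can differ on $\nu_\Pi^n$-null sets, and a degenerate prior has very large null sets. To exclude solutions of that kind, we make $\Pi$ dominate an arbitrary prescribed prior $\Pi_0$. The next example shows that singular distributions cannot then be disposed of by the choice of version.

**Example 1.** Let $\xi$ assign independent fair bits to the finite binary words. Under $Q_\xi$, let the odd-numbered digits of $X$ be independent and fair, and let digit $2k$ be $\xi$ of the first $k$ odd-numbered digits. Each $Q_\xi$ is singular. Yet the average of $Q_\xi^n$ is absolutely continuous, because given the odd-numbered digits of the sample, all but finitely many of the other digits are independent and fair. So if $\Pi$ has an atom at the uniform distribution, any two versions agree $Q_\xi^n$-almost surely for almost every $\xi$.

For the rest of Section 3, fix Borel functions $\varphi_j:\mathcal X^j\to[0,1]$, $j\ge1$, which we call *statistics*. By repeating terms and ignoring arguments, any countable family of $[0,1]$-valued Borel functions of finitely many observations can be included in such a list. Define the separable pseudometric

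$$\rho(P,Q):=\sum_j2^{-j}|P^j\varphi_j-Q^j\varphi_j| .$$

Fix also $\rho$-lower semicontinuous functions $h_l:\Theta\to[0,1]$, $l\geq1$, and put

$$\kappa:=\sum_l2^{-l}h_l,\qquad \Theta_t:=\{Q\in\Theta:\kappa(Q)\le t\}.$$

The function $\kappa$ is $\rho$-lower semicontinuous, hence Borel. Our goal is that for all $P\in\Theta$ and $\eta>0$,

$$\Pi\big(\rho(Q,P)\le\eta,\ \kappa(Q)\le\kappa(P)+\eta\mid X^n\big)\to1\quad\text{with probability one.} \tag{2}$$

This gives consistency for every $h_l$. Indeed, suppose $\rho(Q_k,P)\to0$ and $\limsup\kappa(Q_k)\le\kappa(P)$. Then $\liminf h_l(Q_k)\ge h_l(P)$ for all $l$. If $h_l(Q_k)\ge h_l(P)+\eta$ along a subsequence, Fatou's lemma would give $\liminf\kappa(Q_k)\ge\kappa(P)+2^{-l}\eta$ along it. Hence $h_l(Q_k)\to h_l(P)$.

### 3.2 Covering a Measure

We use the following form of Choquet's theorem.

**Lemma 1** (Kechris 1995, Theorem 30.13). *Let $c$ be a finite, nonnegative, monotone function on the subsets of a Polish space, continuous along increasing sequences. Suppose that every compact $K$ with $c(K)<r$ has an open neighborhood $O$ with $c(O)<r$. Then $c(T)=\sup\{c(K):K\subseteq T\text{ compact}\}$ for every Borel $T$.*

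The next lemma is a quantitative relative of a theorem of Mokobodzki on families of measures singular to a given one (see Kechris and Louveau 1987, Chapter IX).

**Lemma 2.** *Let $T\subseteq\mathcal P$ be Borel, $R$ a finite measure on $\mathcal X^n$, and $\delta>0$. At least one of the following holds:*

1. *some Borel set $D$ has $R(D^c)=0$ and $Q^n(D)\le\delta$ for all $Q\in T$;*
2. *some finite measure $v$ on $T$ has $|\nu_v^n\wedge R|>\delta|v|$.*

*Proof.* For $\lambda>0$ and $A\subseteq\mathcal P$, let

$$c(A):=\inf_\varphi\Big\{\sup_{Q\in A}Q^n\varphi+\lambda R(1-\varphi)\Big\},$$

where $\varphi:\mathcal X^n\to[0,1]$ is Borel and $\sup\emptyset=0$. This function is finite and monotone.

Let $A_k\uparrow A$, and choose $\varphi_k$ attaining $c(A_k)$ within $1/k$. Pass to a subsequence along which $\sup_{A_k}Q^n\varphi_k\to a$ and $\varphi_k$ converges weakly in $L^2(R)$. By Mazur's lemma, some convex combinations $\bar\varphi_k$ of $\varphi_k,\varphi_{k+1},\cdots$ converge $R$-almost everywhere to the weak limit. Put $\varphi=\liminf\bar\varphi_k$. Fatou's lemma gives $Q^n\varphi\le a$ for all $Q\in A$, and $R(1-\varphi)=\lim R(1-\varphi_k)$. Hence $c(A)=\lim c(A_k)$.

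Let $K$ be compact and nonempty, and let $\pi$ range over the distributions on $K$. The expression $\nu_\pi^n\varphi+\lambda R(1-\varphi)$ is affine in each argument, and is continuous in $\pi$ when $\varphi$ is continuous. Its infimum over continuous $\varphi$, as over Borel $\varphi$, is $|\nu_\pi^n\wedge\lambda R|$. The minimax theorem (Sion 1958) therefore gives

$$c(K)=\sup_\pi|\nu_\pi^n\wedge\lambda R|,$$

and shows that continuous $\varphi$ suffice in the definition of $c(K)$. Since $Q\mapsto Q^n\varphi$ is then continuous, the neighborhood condition of Lemma 1 holds.

Suppose alternative 2 fails. Taking $v=\pi/\lambda$ shows that $c(K)\le\delta$ for all compact $K\subseteq T$, so $c(T)\le\delta$. With $\lambda=2^k$ we obtain $\varphi_k$ such that $\sup_TQ^n\varphi_k\le\delta+1/k$ and $R(1-\varphi_k)\le(\delta+1)2^{-k}$. By Fatou's lemma, $D=\{\varphi_k\to1\}$ satisfies alternative 1. ∎

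Call $K\subseteq\Theta$ *regular* if it is weakly compact and $\kappa$ and all the maps $Q\mapsto Q^j\varphi_j$ are weakly continuous on it. By Lusin's theorem, a finite measure on a Borel set $T\subseteq\Theta$ gives all but arbitrarily little mass to a regular subset of $T$.

**Lemma 3.** *Suppose $T\subseteq\Theta$ and alternative 1 of Lemma 2 fails. Then there are a regular $K\subseteq T$, a nonzero finite measure $v$ on $K$, and a Borel set $D$ such that*

$$\delta|v|\le|\nu_v^n\wedge R|,\qquad \nu_v^n\ge R\text{ outside }D,\qquad Q^n(D)\le\delta\ \text{ for all }Q\in K.$$

*Proof.* Take $v$ from alternative 2, and restrict it to a regular $K$ so large that the strict inequality survives. As long as alternative 2 holds for $K$ and $(R-\nu_v^n)_+$, add the measure $v'$ that it provides. Take sums at limit ordinals. Since

$$|\nu^n_{v+v'}\wedge R|=|\nu_v^n\wedge R|+|\nu_{v'}^n\wedge(R-\nu_v^n)_+|,$$

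the bounds $\delta|v|\le|\nu_v^n\wedge R|\le|R|$ persist. A strictly increasing well-ordered family of real numbers is countable, so the process stops at a countable ordinal. Alternative 1 for $K$ and $(R-\nu_v^n)_+$ then supplies $D$. ∎

**Lemma 4.** *For regular $K$ and $\eta>0$ there is $r>0$ such that $Q\in K$, $P\in\Theta$ and $\rho(P,Q)\le r$ imply $\kappa(Q)\le\kappa(P)+\eta$.*

*Proof.* Otherwise there are $Q_k\in K$ and $P_k\in\Theta$ with $\rho(P_k,Q_k)\to0$ and $\kappa(Q_k)>\kappa(P_k)+\eta$. We may assume $Q_k\to Q\in K$ weakly. Then $\kappa(Q_k)\to\kappa(Q)$ and $\rho(P_k,Q)\to0$, contradicting lower semicontinuity. ∎

### 3.3 Construction of the Prior

Fix a prior $\Pi_0$ on $\Theta$ and $0<\varepsilon\le1/4$. Logarithms are natural.

**Constants.** For large $n$, let $L_n$ be the largest power of two not exceeding $\sqrt{\log\log n}$, and let $G_n=\{1/L_n,2/L_n,\cdots,1\}$. For $t\in G_n$ put

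$$\delta_{n,t}:=8^{tL_n}n^{-3},\qquad A_{n,t}:=\exp\{(\log n)^{2+t}\},$$
$$e_n:=2ne^{-n^{5/8}}+2e^{-\sqrt n/32}+n^22^{-n}.$$

Sums over $(m,t)$ run over $m\ge n_0$ and $t\in G_m$. Choose $n_0$ so large that $n^{-3}\le\delta_{n,t}\le n^{-2}$ for $n\geq n_0$, and

$$\sum_{m,t}2m^4A_{m,t}e_m\le\varepsilon,\qquad \sum_{m<n^8,\ t<s}2m^4A_{m,t}\le\tfrac14A_{n,s}\quad(n\ge n_0,\ s\in G_n). \tag{3}$$

The first condition concerns the tail of a convergent series. In the second, $t$ and $s$ are distinct multiples of $1/L_{n^8}$. Hence, for large $n$,

$$\log A_{m,t}\le8^3(\log n)^{-1/L_{n^8}}\log A_{n,s}\le\tfrac12\log A_{n,s}.$$

The sum is then at most $2n^{48}A_{n,s}^{1/2}$, which is eventually below $A_{n,s}/4$.

Let $\hat\varphi_j(x^m)$ be the average of $\varphi_j$ over $\lfloor m/j\rfloor$ disjoint blocks of $x^m$. We say that $Q$ *fits* $x^m$ if

$$|\hat\varphi_j(x^m)-Q^j\varphi_j|\le m^{-1/8}\quad\text{for all }j\le m^{1/8}. \tag{4}$$

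By Hoeffding's inequality, $Q$ fails to fit its own sample with probability at most $2me^{-m^{5/8}}$. If $P$ and $Q$ both fit $x^m$, then $\rho(P,Q)\le r_m:=2m^{-1/8}+2^{1-m^{1/8}}$.

**The initial piece.** Choose disjoint regular sets $\Gamma_1,\Gamma_2,\cdots$ whose union $K_0$ carries $\Pi_0$, with $\Pi_0(\Gamma_1)>1-\varepsilon$. For $k\ge2$, Lemma 4 gives $H_k$ such that

$$m>H_k,\ Q\in\Gamma_k,\ \rho(P,Q)\le r_m\ \Longrightarrow\ \kappa(Q)\le\kappa(P)+1/k. \tag{5}$$

Put $v_0:=\Pi_0|_{\Gamma_1}+\sum_{k\ge2}a_k\Pi_0|_{\Gamma_k}$, where the $a_k>0$ satisfy

$$\sum_{k\ge2}a_k\Big(1+\sum_{m\le H_k,\ t}2m^4A_{m,t}\Big)\le\varepsilon. \tag{6}$$

**Further pieces.** We add pieces indexed by countable ordinals $i>0$. Piece $i$ consists of a label $(n_i,t_i)$ with $n_i\ge n_0$ and $t_i\in G_{n_i}$, a regular set $K_i\subseteq\Theta_{t_i}$, a nonzero finite measure $v_i$ on $K_i$, and a Borel set $C_i\subseteq\mathcal X^{n_i}$. Write $\delta_i:=\delta_{n_i,t_i}$.

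The following definitions refer to the pieces present at a given stage. Let $w:=\sum_iv_i$, and for $i>0$ let

$$N_i(y):=\#\{j>i:\ n_j=n_i,\ y\in C_j\}.$$

If $n_i^8\le m$, cut from $x^m$ two disjoint groups of $\ell=\lfloor m/(2n_i)\rfloor$ blocks of length $n_i$. Note that $\ell\delta_i\ge\sqrt m/4$. We say that $x^m$ *confirms* piece $i$ if each group has at least $\ell\delta_i/2$ blocks in $C_i\cap\{N_i<m\}$. A piece with $n_i^8>m$ is not confirmed.

For $Q\in K_i$, the pair $(i,Q)$ is *$(m,t)$-bad* at $x^m$ in any of these cases:

1. $Q$ does not fit $x^m$;
2. $i=0$, and $Q\in\Gamma_k$ with $k\ge2$ and $m\le H_k$;
3. $i>0$, $t_i>t$, and $x^m$ does not confirm piece $i$.

Define a measure $B_{m,t}\le\nu_w^m$ on $\mathcal X^m$ by

$$B_{m,t}(F):=\sum_i\int Q^m\big(F\cap\{(i,Q)\text{ is }(m,t)\text{-bad}\}\big)\,v_i(dQ).$$

It decreases in $t$. It increases as pieces are added, because each $N_i$ increases. Consequently,

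$$\Phi_{m,t}:=|\nu_w^m\wedge2mB_{m,t}|$$

never decreases during the construction.

We say that *requirement $(m,t)$ holds* if some Borel set $D_{m,t}$ satisfies

$$B_{m,t}\le\frac1m\nu_w^m\ \text{ outside }D_{m,t},\qquad P^m(D_{m,t})\le2\delta_{m,t}\ \text{ for all }P\in\Theta_t. \tag{7}$$

**One step.** Suppose some requirement fails. Take a failing $(n,t)$ with $t$ least for that $n$, and write $\delta=\delta_{n,t}$. Put

$$S:=\Big\{\frac{dB_{n,t}}{d\nu_w^n}>\frac1n\Big\}\cap\bigcap_{s\in G_n,\ s<t}D_{n,s}.$$

Since $B_{n,t}\le B_{n,s}$ for $s<t$, the intersection removes only a $\nu_w^n$-null set. Thus $B_{n,t}\ge\nu_w^n/n$ on $S$, and the reverse inequality holds outside $S$.

Let $T:=\{Q\in\Theta_t:Q^n(S)>2\delta\}$ and $R:=\nu_w^n|_S$. Alternative 1 of Lemma 2 fails, for otherwise $S\cap D$ would satisfy (7). Take $K,v,D$ from Lemma 3. Add the piece with label $(n,t)$ and $K_i=K$, $v_i=v$, $C_i=S\setminus D$. It has four properties:

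- **(P1)** $Q^n(C_i)\ge\delta_i$ for all $Q\in K_i$.
- **(P2)** $\nu^n_{v_i}\ge\sum_{j<i}\nu^n_{v_j}$ on $C_i$.
- **(P3)** $P^n(C_i)\le\delta_i/4$ if $P\in\Theta_s$ for some $s\in G_n$ with $s<t$.
- **(P4)** The step raises $\Phi_{n,t}$ by at least $\delta_i|v_i|$.

Properties (P1) and (P2) follow from Lemma 3. Property (P3) follows from $C_i\subseteq D_{n,s}$ and $2\delta_{n,s}\le\delta/4$. For (P4), we have $2nB_{n,t}\ge2\nu_w^n$ on $S$ before the step, so the increase is at least $|\nu_v^n\wedge R|$.

We repeat the step as long as some requirement fails, keeping all earlier pieces at limit ordinals.

### 3.4 The Construction Stops

We first bound $|B_{m,t}|$ at any stage with $|w|<\infty$.

Fix $n$ and let $q_j=d\nu^n_{v_j}/d\nu_w^n$, so that $\sum_jq_j=1$ almost everywhere. By (P2), for almost every $y$, each piece $j$ with $n_j=n$ and $y\in C_j$ at least doubles the partial sum of the $q$'s at $y$. So $n_i=n$ and $N_i(y)\ge m$ imply $\sum_{j\le i}q_j(y)\le2^{-m}$. Any finite set of such $i$ has a largest member, so the sum of $q_i(y)$ over all such $i$ is at most $2^{-m}$. Integrating,

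$$\sum_{i:\,n_i=n}\nu^n_{v_i}(N_i\ge m)\le2^{-m}|w|. \tag{8}$$

A piece with $n_i^8\le m$ can fail to be confirmed in two ways. One group may have fewer than $\ell\delta_i/2$ blocks in $C_i$. By (P1) and Chernoff's bound, this has probability at most $2e^{-\ell\delta_i/8}\le2e^{-\sqrt m/32}$ under each $Q\in K_i$. Otherwise, some block has $N_i\ge m$. Summing (8) over block lengths and blocks bounds the total mass of this case by $m^22^{-m}|w|$.

Let $V_{n,s}$ be the total mass of the pieces with label $(n,s)$. We have shown

$$|B_{m,t}|\le e_m|w|+\sum_{k\ge2:\,H_k\ge m}a_k+\sum_{n^8>m,\ s>t}V_{n,s}. \tag{9}$$

On the other hand, (P4) and the monotonicity of $\Phi_{m,t}$ give $\delta_{m,t}V_{m,t}\le\Phi_{m,t}\le2m|B_{m,t}|$. Hence $V_{m,t}\le2m^4|B_{m,t}|$.

Put $W:=\sum_{m,t}A_{m,t}V_{m,t}$. Multiplying (9) by $2m^4A_{m,t}$, summing, and using (3) and (6), we obtain

$$W\le\varepsilon|w|+\varepsilon+W/4,\qquad |w|\le1+\varepsilon+W.$$

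Thus $W<\infty$ implies $W\le5\varepsilon$. Initially $W=0$. A single step keeps $W$ finite, and at a limit ordinal $W$ is the supremum of its earlier values. By induction, $W\le5\varepsilon$ and $|w|\le1+6\varepsilon$ at all stages.

Each step strictly increases $|w|$, so the construction stops at a countable ordinal, with every requirement holding. From now on all notation refers to this final stage.

Put $\Pi:=w/|w|$. Then $\Pi_0\ll\Pi$. Both priors are at least $\Pi_0|_{\Gamma_1}/(1+6\varepsilon)$, so their total variation distance is at most $7\varepsilon$.

### 3.5 Consistency

**The version.** Regard $\Pi$ as a prior on the pairs $(i,Q)$ with $Q\in K_i$, and take any version of the posterior on these pairs. By (7), there is a Borel $\nu_w^m$-null set $Z_m$ such that, for each $t\in G_m$ and $x^m\notin Z_m\cup D_{m,t}$, the $(m,t)$-bad pairs have posterior probability at most $1/m$.

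We redefine the posterior on $Z_m$. Fix a countable list in $\Theta$ containing a $\rho$-dense subset of $\Theta_t$ for every dyadic $t$. Consider its members that satisfy (4) with $2m^{-1/8}$ on the right. Find the least $t\in G_m$ for which one of them lies in $\Theta_t$, and let the posterior be the point mass at the first such member. If there is none, use a fixed member of $\Theta$. This rule is Borel, so we still have a version of the posterior of $\Pi$.

Now fix $P\in\Theta$, $\eta>0$, and a dyadic $t\in(0,1]$ with $\kappa(P)\le t\le\kappa(P)+\eta$. Then $t\in G_m$ for all large $m$. Put $C_i':=C_i\cap\{N_i<\infty\}$, and call piece $i>0$ *remote* if $P^{n_i}(C_i')\le\delta_i/4$.

**All but finitely many pieces with $t_i>t$ are remote.** If $t\in G_{n_i}$, the piece is remote by (P3). This leaves finitely many values $n$ of $n_i$.

For each such $n$, a point $y$ lies in only finitely many $C_i'$ with $n_i=n$, since the first of them has $N_i(y)<\infty$. If infinitely many of these sets had $P^n$-probability above $n^{-3}/4$, their limit superior would be nonempty. So only finitely many are not remote.

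**Eventually no remote piece is confirmed.** A block of length $n$ lies in at most $m$ of the sets $C_i\cap\{N_i<m\}$ with $n_i=n$. So the first group of blocks leaves at most $\ell m$ candidates with $n_i=n$.

The second group is independent of the first. By Chernoff's bound, it passes a given remote candidate with probability at most $e^{-\ell\delta_i/12}\le e^{-\sqrt m/48}$. Hence $X^m$ confirms some remote piece with probability at most $m^3e^{-\sqrt m/48}$.

**Conclusion.** By the Borel-Cantelli lemma, with probability one and for all large $m$, $P$ fits $X^m$, $X^m\notin D_{m,t}$, and no remote piece is confirmed. Consider such an $m$.

If $X^m\in Z_m$, the posterior is a point mass at some $Q$ with $\kappa(Q)\le t$ and $\rho(P,Q)\le2r_m$.

Otherwise, it gives probability at least $1-1/m$ to pairs $(i,Q)$ that are not $(m,t)$-bad. Each such pair has $\rho(P,Q)\le r_m$ and falls into one of three cases:

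1. $i>0$ and $t_i\le t$. Then $\kappa(Q)\le t$.
2. $i=0$ and $Q\in\Gamma_k$ with $k\ge\max(2,1/\eta)$. Then (5) applies.
3. $Q$ lies in one of finitely many regular sets that do not depend on $m$: the remaining $\Gamma_k$, and the $K_i$ of the non-remote pieces with $t_i>t$. Then Lemma 4 applies for large $m$.

In every case $\kappa(Q)\le\kappa(P)+\eta$, which proves (2). Since $\varepsilon$ was arbitrary, we have

**Theorem 2.** *Let $\Theta$ be a nonempty Borel set of distributions on a standard Borel space. Fix countably many statistics and countably many functions $h_l:\Theta\to[0,1]$ that are lower semicontinuous for the associated $\rho$. For every prior $\Pi_0$ and $\varepsilon>0$, there is a prior $\Pi\gg\Pi_0$ within total variation distance $\varepsilon$ of $\Pi_0$ with the following property. One version of its posterior is consistent at every $P\in\Theta$, for the mean of every statistic and for every $h_l$.*

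## 4 Estimation of General Parameters

Let $\psi$ be a Borel map from $\Theta$ to a separable metric space with metric $d$, and fix a countable dense set of centers in that space. Suppose that Borel estimators $\hat\psi_n$ converge to $\psi(P)$ in probability for every $P\in\Theta$. No rate is assumed.

We use closed sets of the kind that appear in the testability criterion of (Dembo and Peres 1994). For integers $m,k\geq1$, let $F_{m,k}$ be the set of $Q\in\Theta$ such that

$$(Q^m\otimes Q^n)\big\{(x,y):d(\hat\psi_m(x),\hat\psi_n(y))\le1/k\big\}\ge3/4\quad\text{for all }n\ge m. \tag{10}$$

For each $k$, these sets cover $\Theta$. Letting $n\to\infty$ gives

$$Q^m\big(d(\hat\psi_m,\psi(Q))\le2/k\big)\ge3/4\qquad(Q\in F_{m,k}). \tag{11}$$

As statistics, take the indicators of the events in (10) and of the events $\{d(\hat\psi_m,c)\le3/k\}$, where $c$ is a center. Each $F_{m,k}$ is then $\rho$-closed. Apply Theorem 2 with the indicators of their complements as the $h_l$.

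Given $P$ and $k$, choose $m$ with $P\in F_{m,k}$ and a center $c$ within $1/k$ of $\psi(P)$. By (11), the event $F=\{d(\hat\psi_m,c)\le3/k\}$ has $P^m(F)\ge3/4$. The posterior therefore concentrates on those $Q\in F_{m,k}$ with $Q^m(F)>1/4$. For such $Q$, the event $F$ meets the event in (11), so $d(\psi(Q),\psi(P))\le6/k$. Hence the posterior is consistent for $\psi$.

Conversely, suppose a posterior is consistent everywhere. Consider the balls with one of our centers and a rational radius that have posterior probability above $1/2$. Choose the first whose radius is within $1/n$ of the infimum of these radii. With probability one its radius tends to zero, and it eventually meets any given neighborhood of $\psi(P)$. So its center is a consistent estimator. Thus,

**Theorem 3.** *Let $\Theta$ be a nonempty Borel set of distributions on a standard Borel space, let the data be i.i.d., and let $\psi$ be a Borel map from $\Theta$ to a separable metric space. The following are equivalent:*

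1. *some sequence of Borel estimators converges to $\psi(P)$ in probability for every $P\in\Theta$;*
2. *some prior on $\Theta$ has a version of the posterior that is consistent for $\psi$ at every $P\in\Theta$;*
3. *for every prior $\Pi_0$ and $\varepsilon>0$, condition 2 holds with a prior $\Pi\gg\Pi_0$ within total variation distance $\varepsilon$ of $\Pi_0$.*

## 5 Mutual Information and Forests based on the MDL

We return to the setting of Section 2.1, and take as statistics the indicators of the product cells. By (1), the quantities $I(i,j)$ and $I([X^{(A)}]_k,X^{(S)})$ are suprema of continuous functions of finitely many cell probabilities. Hence the following countably many functions are $\rho$-lower semicontinuous:

1. $I/(1+I)$ for each of these quantities $I$, with value one at $I=\infty$;
2. the indicators of $I(i,j)>0$.

By the chain rule, $X^{(A)}$ and $X^{(B)}$ are independent given $X^{(S)}$ if and only if

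$$I([X^{(A)}]_k,X^{(B\cup S)})=I([X^{(A)}]_k,X^{(S)})\quad\text{for all }k, \tag{12}$$

where both sides are finite. So the distributions for which a given forest is correct form a Borel set. Let $\Theta$ be the union of these sets, and let $\Pi$ be given by Theorem 2 for the functions above.

Suppose $E$ is not correct for $P\in\Theta$. Then either an edge of $E$ has $I(i,j)=0$ under $P$, or an equality (12) demanded by $E$ fails under $P$ for some $k$. By Theorem 2, the posterior probability that $Q$ has the same defect tends to one. So the posterior probability that $E$ is correct for $Q$ tends to zero.

Assign to each $Q\in\Theta$ its first correct forest in a fixed order. This splits $\Pi$ into probabilities $\pi(E)$ and conditional priors, each carried by distributions Markov relative to its $E$. For $\pi(E)>0$, the function $g^n(x^n|E):=\Pi(E|x^n)/\pi(E)$ is a density of the Bayesian measure of $E$ with respect to $\nu_\Pi^n$. Minimizing the description length

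$$-\log\pi(E)-\log g^n(x^n|E)$$

is the same as maximizing $\Pi(E|x^n)$. There are finitely many forests, so we have

**Theorem 4.** *Let $\Theta$ consist of all distributions of $N$ standard Borel random variables that are Markov relative to a forest. Arbitrarily close to any prior on $\Theta$ in total variation, there is a prior dominating it, and a version of its posterior, such that for every $P\in\Theta$, with probability one:*

1. *the posterior of each $I(i,j)$ concentrates at its true value in $[0,\infty]$;*
2. *the posterior probability of the forests correct for $P$ tends to one;*
3. *every forest of minimum description length is correct for all large $n$.*

The theorem covers the six chains of Theorem 1. If we give $\Pi_0$ an atom at a product distribution, then for every $P$ with a density with respect to that distribution, all versions agree almost surely. Such $P$ include the forest distributions treated in (Suzuki 2012) with an equivalent supporting measure.

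## 6 Concluding Remarks

For Borel i.i.d. models, we have shown that a Bayesian measure can learn every parameter in a separable metric space that some estimator can learn. The result is:

1. everywhere valid: there is no exceptional set of distributions;
2. general: it needs no density, smoothness, finite entropy or common rate of convergence; and
3. compatible with prior beliefs: an arbitrarily small change of a given prior suffices.

The construction is transfinite, and gives neither an algorithm nor a rate. It also involves a choice of version. One cannot in general replace that choice by the limit of the posteriors given ever finer dyadic histograms.

**Example 2.** For $y\in[0,1)$, let $P_y$ emit the constant $y$ together with a coin. The bias is $1/3$ if $y$ is rational and $2/3$ otherwise, and is easy to estimate. For any prior, let $R_k(y)$ be the prior odds of the rationals within the $k$-th dyadic cell of $y$. Given this cell and $n$ coins, the posterior odds are within a factor $2^n$ of $R_k(y)$.

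If some cell contains no rational atom of the prior, these posteriors are undefined or wrong, for large $k$, at the rational $y$ in that cell. Otherwise the rational atoms are dense, and $R_k\to\infty$ at each of them. Baire's theorem then gives an irrational $y$ with $\limsup_kR_k(y)=\infty$. In neither case is the limit as $k\to\infty$ an everywhere consistent posterior.

It remains open whether the prior of Theorem 4 can be chosen so that its most probable forest is efficiently computable. By Theorem 1, that computation cannot be a Chow-Liu algorithm.
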